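# The Descent Lemma Alone Bounds SGD with Increasing Batch Size and Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Umeda and Iiduka (2025) bounded the best expected gradient norm of mini-batch stochastic gradient descent (SGD) by $O(\gamma^{-M/2})$ when the learning rate and batch size are multiplied $M$ times by $\gamma>1$ and $\delta>\gamma^2$, respectively. We give a simpler proof. We split each update into an exact gradient move and one centered move per sample, and apply the descent lemma to every move. The mean, variance, and second moment of the mini-batch gradient are never computed. The hypotheses are unchanged, and the bound on the squared gradient norm is smaller by a factor of $\delta$. The results for their three other schedulers follow from the same inequality.

## 1 Introduction

Mini-batch SGD (Robbins & Monro, 1951; Bottou et al., 2018) is controlled by two sequences, the batch sizes $b_t$ and the learning rates $\eta_t$. Experiments favor enlarging the batch during training (Smith et al., 2018) and warming up the learning rate (Goyal et al., 2017). Umeda and Iiduka (2025) analyzed four schedulers for these sequences. Their main result, Theorem 3.3, treats the scheduler in which both grow.

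Their proof combines the argument of Ghadimi and Lan (2013, Theorem 2.1) with a separate bound on the variance of the mini-batch gradient. Later work covers momentum (Kondo & Iiduka, 2026), heavy-tailed noise (Iiduka, 2026), and Bregman proximal steps (Onodera & Iiduka, 2026). Every proof of the mini-batch bound that we know of first derives or assumes a moment bound for the whole batch.

**Contribution:** We show that this step can be omitted. For an $L$-smooth loss $f$ with initial gap $\Delta$ and per-sample variance at most $\sigma^2$, we prove directly that

$$
\min_{0\le t<T}\mathbb E\|\nabla f(\theta_t)\|^2
\le \frac{2\Delta}{2-L\eta_{\max}}\underbrace{\frac1{\sum_{t<T}\eta_t}}_{B_T}
+\frac{L\sigma^2}{2-L\eta_{\max}}\underbrace{\frac{\sum_{t<T}\eta_t^2/b_t}{\sum_{t<T}\eta_t}}_{V_T},
\tag{1}
$$

and that $B_T$ and $V_T$ are $O(\gamma^{-M})$ for the increasing scheduler.

| Ingredient | Umeda & Iiduka (2025) | This paper |
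|---|---|---|
| Descent lemma and telescoping | used | used |
| Zero conditional mean of one sample's error | used | used |
| Variance of a batch (cross terms between samples) | separate proposition | not needed |
| Bias–variance expansion of the squared batch gradient | used | not needed |
| Geometric series | two | one |

**(i) The main theorem (Theorem 3.1; Section 3.1):** The complete proof is Appendix A.1. It relies on no cited result.

**(ii) The other schedulers (Theorem 3.2; Section 3.2):** We also recover Theorems 3.1, 3.2, and 3.4 of Umeda and Iiduka, with constants no larger than theirs.

**(iii) Infinite variance (Proposition 3.1; Section 3.3):** The same argument works in a setting where the batch variance can be infinite. This confirms that it makes no hidden use of the omitted step.

## 2 Mini-batch SGD for Empirical Risk Minimization

### 2.1 Empirical Risk Minimization

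The empirical loss is $f=\frac1n\sum_{i=1}^n f_i$, where $f_i\colon\mathbb R^d\to\mathbb R$ is the loss on the $i$-th training example. We keep the hypotheses of Umeda and Iiduka.

**Assumption 2.1.**

- (A1) Each $f_i$ has an $L_i$-Lipschitz gradient, where $L_i>0$, and a finite infimum $f_i^\star$.
- (A2) The random index $\xi\in\{1,\dots,n\}$ satisfies $\mathbb E\nabla f_\xi(\theta)=\nabla f(\theta)$ and $\mathbb E\|\nabla f_\xi(\theta)-\nabla f(\theta)\|^2\le\sigma^2$ for every $\theta$.
- (A3) The sampled indices $\xi_{t,i}$ are independent copies of $\xi$.

Fix $\theta_0\in\mathbb R^d$, and put $L=\frac1n\sum_iL_i$ and $\Delta=f(\theta_0)-\frac1n\sum_if_i^\star$. We use only two consequences of (A1): $\nabla f$ is $L$-Lipschitz, and $f\ge f(\theta_0)-\Delta$ everywhere.

### 2.2 Mini-batch SGD

Given deterministic learning rates $\eta_t\ge0$ and positive integer batch sizes $b_t$, the algorithm is

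$$
\theta_{t+1}=\theta_t-\frac{\eta_t}{b_t}\sum_{i=1}^{b_t}\nabla f_{\xi_{t,i}}(\theta_t),\qquad t=0,\dots,T-1.
\tag{2}
$$

**Lemma 2.1.** *Under Assumption 2.1, the iterates (2) satisfy*

$$
\sum_{t<T}\eta_t(2-L\eta_t)\,\mathbb E\|\nabla f(\theta_t)\|^2\le 2\Delta+L\sigma^2\sum_{t<T}\frac{\eta_t^2}{b_t}.
\tag{3}
$$

*If moreover $\eta_t\le\eta_{\max}<2/L$ for all $t<T$ and $\sum_{t<T}\eta_t>0$, then (1) holds.*

The idea is that a centered move has no first-order effect on the expected loss, wherever it starts. We may therefore take the exact gradient step first and add the sampling errors afterwards, one by one. Each error raises the expected loss by at most $\frac L2(\eta_t\sigma/b_t)^2$. There are $b_t$ of them, which gives the factor $1/b_t$ in (3).

## 3 Convergence Analysis of Mini-batch SGD

### 3.1 Increasing Batch Size and Increasing Learning Rate Scheduler

Divide the $T$ steps into consecutive stages $m=0,\dots,M$. Stage $m$ has $E_m\in[E_{\min},E_{\max}]$ epochs of $K_m\in[K_{\min},K_{\max}]$ steps each. Its length thus lies between the positive constants

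$$
N_{\min}=K_{\min}E_{\min}\quad\text{and}\quad N_{\max}=K_{\max}E_{\max}.
$$

Let $\gamma>1$ and $\delta>\gamma^2$, and put $\hat\gamma=\gamma^2/\delta$. In stage $m$, use

$$
\text{[Exponential growth BS and LR]}\qquad b_t=\delta^mb_0,\qquad \eta_t=\gamma^m\eta_0.
\tag{4}
$$

Umeda and Iiduka write the exponent as $m\lceil t/\sum_{k\le m}K_kE_k\rceil$, which equals $m$ throughout stage $m$.

**Theorem 3.1 (Convergence rate of SGD using (4)).** *Assume all the hypotheses of Lemma 2.1. Then (1) holds for every scheduler, and in particular for every increasing one. For the scheduler (4),*

$$
B_T\le\frac1{\eta_0N_{\min}\gamma^M},\qquad
V_T\le\frac{N_{\max}\eta_0}{N_{\min}b_0(1-\hat\gamma)\gamma^M}.
\tag{5}
$$

*Consequently, $\min_{t<T}\mathbb E\|\nabla f(\theta_t)\|\le C\gamma^{-M/2}$, where*

$$
C^2=\frac1{(2-L\eta_{\max})\eta_0N_{\min}}\left(2\Delta+\frac{L\sigma^2\eta_0^2N_{\max}}{b_0(1-\hat\gamma)}\right).
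$$

Multiplying both right-hand sides of (5) by $\delta>1$ gives exactly the bounds of Umeda and Iiduka (2025, Theorem 3.3).

In both statements, the hypothesis $\gamma^M\eta_0\le\eta_{\max}<2/L$ limits $M$ once $\eta_0$ and $\gamma$ are fixed. The rate $O(\gamma^{-M/2})$ should therefore be read as the explicit inequality above, valid for every admissible $M$.

### 3.2 Decaying and Warm-up Learning Rate Schedulers

Here an epoch with batch size $b$ has $\lceil n/b\rceil$ steps. The run consists of $E$ epochs, and step $t$ belongs to epoch $e(t)\in\{0,\dots,E-1\}$. For $0\le\eta_{\min}\le\eta_{\max}$ and $p>0$, put

$$
\mu=\frac{\eta_{\max}+\eta_{\min}}2,\qquad \rho=\frac{\eta_{\max}-\eta_{\min}}2,\qquad h(s)=\eta_{\min}+2\rho(1-s)^p,
$$

$$
I_1=\int_0^1h=\frac{p\eta_{\min}+\eta_{\max}}{p+1},\qquad
I_2=\int_0^1h^2=\frac{2p^2\eta_{\min}^2+2p\eta_{\min}\eta_{\max}+(p+1)\eta_{\max}^2}{(p+1)(2p+1)}.
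$$

The following table defines four learning rates and two quantities for each.

| Learning rate | $\eta_t$ | $\beta(T)$ | $\nu(T)$ |
|---|---|---|---|
| Constant | $\eta_{\max}$ | $\dfrac1{\eta_{\max}T}$ | $\eta_{\max}$ |
| Diminishing | $\dfrac{\eta_{\max}}{\sqrt{t+1}}$ | $\dfrac1{2\eta_{\max}(\sqrt{T+1}-1)}$ | $\eta_{\max}^2(1+\log T)\beta(T)$ |
| Cosine | $\mu+\rho\cos\dfrac{\pi e(t)}E$ | $\dfrac1{\mu T}$ | $\mu+\dfrac{\rho^2}{2\mu}+\dfrac{2\rho}E$ |
| Polynomial | $h(t/T)$ | $\dfrac1{I_1T}$ | $\dfrac{I_2}{I_1}+\dfrac{\eta_{\max}^2-\eta_{\min}^2}{I_1T}$ |

**Theorem 3.2 (Bounds for the other schedulers).** *Assume all the hypotheses of Lemma 2.1, and let $D=\delta\eta_{\max}^2N_{\max}/((\delta-1)b_0)$.*

*(a) If $b_t=b$, each learning rate in the table gives $B_T\le\beta(T)$ and $V_T\le\nu(T)/b$.*

*(b) If $b_t=\delta^mb_0$ in stage $m$, each gives $B_T\le\beta(T)$ and $V_T\le D\beta(T)$. Hence $\min_{t<T}\mathbb E\|\nabla f(\theta_t)\|=O(\sqrt{\beta(T)})$.*

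*(c) Keep the batch sizes of (b). Follow (4) in stages $0,\dots,M_w$, which occupy $T_w<T$ steps. Then run the constant or cosine rate, with $\eta_{\max}=\gamma^{M_w}\eta_0$, over the remaining epochs. We have*

$$
B_T\le\min\{B_{T_w},\beta(T-T_w)\},\qquad V_T\le V_{T_w}+D\beta(T-T_w),
$$

*where $B_{T_w}$ and $V_{T_w}$ obey (5) with $M=M_w$. Moreover,*

$$
\min_{T_w\le t<T}\mathbb E\|\nabla f(\theta_t)\|=O\big((T-T_w)^{-1/2}\big).
$$

The proof is in Appendix A.2. We do not revisit the supplementary results of Umeda and Iiduka on polynomial growth and convex losses.

### 3.3 Comparisons of Our Proof with Existing Ones

Inequality (3) itself is known. It is inequality (2.11) of Ghadimi and Lan (2013), with the variance $\sigma^2/b_t$ inserted at step $t$. For $b_t=1$, our argument is close to a rearrangement of theirs. The saving lies in the treatment of batches. The bound $\sigma^2/b_t$ is what our estimate for centered moves gives when it is applied to $\|\cdot\|^2$. The usual proof establishes that special case and then transfers it to $f$, whereas we work with $f$ from the start.

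The devices we use also have precedents:

- Expanding a smooth function one independent summand at a time goes back to Lindeberg (1922). Applied to powers of a norm, it proves Nemirovski's inequality (Dümbgen et al., 2010) and the batch moment bound of Iiduka (2026, Section 2.2).
- Kleinberg et al. (2018) studied SGD through the intermediate point $\theta_t-\eta_t\nabla f(\theta_t)$.
- Onodera and Iiduka (2026, proof of Theorem 6) also bound $\sum_t\eta_t$ from below by its last stage, although they keep the factor $\delta$ in their statement.

Our contribution is to apply the summand-by-summand argument to the loss itself, so that no batch moment is needed. The next statement illustrates this.

**Proposition 3.1.** *Let $1<q\le2$. Let $f$ be bounded below, with an $L$-Lipschitz gradient that also satisfies $\|\nabla f(x)-\nabla f(y)\|\le H\|x-y\|^{q-1}$. In (2), replace $\nabla f_\xi(\theta)$ by a measurable unbiased estimator $G(\theta,\xi)$, with i.i.d. samples from any probability space. Suppose that $\mathbb E\|G(\theta,\xi)-\nabla f(\theta)\|^q\le\sigma^q$ for all $\theta$. Then*

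$$
\sum_{t<T}\eta_t(2-L\eta_t)\,\mathbb E\|\nabla f(\theta_t)\|^2\le2\big(f(\theta_0)-\inf f\big)+\frac{2H\sigma^q}q\sum_{t<T}\frac{\eta_t^q}{b_t^{q-1}}.
$$

The proof is in Appendix A.3. For $q<2$, every batch may have infinite variance. Fatkhullin et al. (2025) and Iiduka (2026) obtained related bounds under Hölder smoothness alone, the latter through a separate $q$-th moment inequality for the batch.

## 4 Conclusion

The main theorem of Umeda and Iiduka follows from the descent lemma, applied one sample at a time, and one geometric series. Their proof was already elementary. Ours removes its variance proposition and its bias–variance expansion, with no loss in hypotheses or constants. Like theirs, it gives upper bounds only, and the rate applies only while the learning rate stays below $2/L$.

## A Appendix

### A.1 Proofs of Lemma 2.1 and Theorem 3.1

All random variables here take finitely many values, so all expectations exist.

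*Proof of Lemma 2.1.* A move from $x$ to $x+v$ obeys the descent lemma:

$$
f(x+v)-f(x)=\int_0^1\langle\nabla f(x+sv),v\rangle\,ds\le\langle\nabla f(x),v\rangle+\frac L2\|v\|^2.
\tag{6}
$$

Put $g_t=\nabla f(\theta_t)$. By (2), we can go from $\theta_t$ to $\theta_{t+1}$ by making the move $-\eta_tg_t$ and then, in order, the moves

$$
v_{t,i}=\frac{\eta_t}{b_t}\big(g_t-\nabla f_{\xi_{t,i}}(\theta_t)\big),\qquad i=1,\dots,b_t.
$$

By (6), the increment of $f$ on the first move is at most $-\frac12\eta_t(2-L\eta_t)\|g_t\|^2$.

For the move $v_{t,i}$, condition on the indices drawn before $\xi_{t,i}$. This fixes both $\theta_t$ and the point where the move starts. By (A2) and (A3), $v_{t,i}$ then has mean zero and mean squared norm at most $\sigma^2\eta_t^2/b_t^2$. So (6) bounds the expected increment of $f$ by $L\sigma^2\eta_t^2/(2b_t^2)$.

The increments over all moves add up to $f(\theta_T)-f(\theta_0)\ge-\Delta$. Therefore

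$$
-\Delta\le\sum_{t<T}\left(-\frac{\eta_t(2-L\eta_t)}2\,\mathbb E\|g_t\|^2+b_t\cdot\frac{L\sigma^2\eta_t^2}{2b_t^2}\right),
$$

which is (3). If $\eta_t\le\eta_{\max}<2/L$, the left side of (3) is at least $(2-L\eta_{\max})\big(\sum_{t<T}\eta_t\big)\min_{t<T}\mathbb E\|g_t\|^2$. Dividing gives (1). $\square$

*Proof of Theorem 3.1.* Lemma 2.1 gives (1). Under (4), the last stage alone and a geometric series give, respectively,

$$
\sum_{t<T}\eta_t\ge N_{\min}\eta_0\gamma^M,\qquad
\sum_{t<T}\frac{\eta_t^2}{b_t}\le\frac{N_{\max}\eta_0^2}{b_0}\sum_{m\ge0}\hat\gamma^m=\frac{N_{\max}\eta_0^2}{b_0(1-\hat\gamma)}.
\tag{7}
$$

This proves (5). For the last assertion, substitute (5) into (1) and use $(\mathbb E\|g_t\|)^2\le\mathbb E\|g_t\|^2$. $\square$

### A.2 Proof of Theorem 3.2

We first show that $\sum_{t<T}\eta_t\ge1/\beta(T)$ in both (a) and (b), and that $bV_T\le\nu(T)$ in (a).

[Constant, diminishing, and polynomial LR] Every nonincreasing function $u$ on $[0,T]$ satisfies

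$$
\int_0^Tu\ \le\ \sum_{t<T}u(t)\ \le\ u(0)+\int_0^{T-1}u\ \le\ u(0)-u(T)+\int_0^Tu.
$$

Regard $\eta_t$ as a function of a real variable $t$. The lower bound with $u(t)=\eta_t$ gives $\sum\eta_t\ge1/\beta(T)$. With $u(t)=\eta_t^2$, the upper bounds show that $\sum\eta_t^2$ is at most

$$
\eta_{\max}^2T,\qquad \eta_{\max}^2(1+\log T),\qquad I_2T+\eta_{\max}^2-\eta_{\min}^2
$$

in the three cases, respectively. Multiplying by $\beta(T)$ gives $\nu(T)$.

[Cosine LR] Put $c_e=\cos(\pi e/E)$, and pair epoch $e$ with epoch $E-e$ for $1\le e<E/2$. We have $c_e=-c_{E-e}>0$, and the earlier epoch has at least as many steps as the later one. The unpaired values are $c_0=1$ and, for even $E$, $c_{E/2}=0$. Thus $\sum\eta_t\ge\mu T$.

The same pairing gives $\sum_{e<E}c_e=1$. Also, $\sum_{e<E}c_e^2=\frac E2+\frac12\sum_{e<E}\cos(2\pi e/E)\le\frac{E+1}2$, because the last sum vanishes unless $E=1$. In (a), all epochs have equal length. Since $\rho\le\mu$, we obtain

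$$
bV_T=\frac{\sum_e(\mu+\rho c_e)^2}{\sum_e(\mu+\rho c_e)}
=\mu+\frac{\mu\rho+\rho^2\sum_ec_e^2}{\mu E+\rho}
\le\mu+\frac{\rho^2}{2\mu}+\frac{2\rho}E.
$$

This proves (a). Part (b) now follows from (1) and

$$
\sum_{t<T}\frac{\eta_t^2}{b_t}\le\frac{\eta_{\max}^2N_{\max}}{b_0}\sum_{m\ge0}\delta^{-m}=D.
$$

For (c), the same estimates give $\sum_{T_w\le t<T}\eta_t\ge1/\beta(T-T_w)$ and $\sum_{T_w\le t<T}\eta_t^2/b_t\le D$. Splitting the sums at $T_w$ yields the bounds on $B_T$ and $V_T$.

Finally, $\eta_t\le\gamma^m\eta_0$ in every stage $m$, so the second estimate in (7) bounds the right side of (3) independently of $T$. Discarding the nonnegative terms with $t<T_w$ on the left gives $\min_{T_w\le t<T}\mathbb E\|g_t\|^2=O(\beta(T-T_w))$. Taking square roots gives the stated rate. $\square$

### A.3 Proof of Proposition 3.1

Use the moves of Appendix A.1, with $G$ in place of $\nabla f_\xi$. Keep (6) for the gradient moves. For the other moves, the integral in (6) and the Hölder condition give

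$$
f(x+v)-f(x)\le\langle\nabla f(x),v\rangle+\frac Hq\|v\|^q.
$$

By induction, every move and every point $x$ on the path has a finite $q$-th moment. The Hölder condition then gives $\nabla f(x)$ a finite moment of order $q/(q-1)\ge2$. Hence all the upper bounds on the increments are integrable, by Hölder's inequality.

Add these bounds and take expectations. For each $v_{t,i}$, the inner product has mean zero as before, and the last term contributes at most $\frac Hq(\sigma\eta_t/b_t)^q$. There are $b_t$ such moves at step $t$, and the total increment is at least $\inf f-f(\theta_0)$. Rearranging proves the claim. $\square$
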